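# Double Robust Statistical Inference when the Consistent Nuisance Estimator Converges Slower than $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for the treatment specific mean when the propensity score and the outcome regression are fitted by data adaptive learners, one of which may be inconsistent. Existing theory for generic learners asks the consistent one to converge faster than $n^{-1/4}$, a rate that is optimal for a single fit. We show that this rate is needed only of its bias. Its total error may be of order $n^{-\gamma}$ for any $\gamma>1/(4s)$, where $s>2$ is the smoothness of a bivariate reduced regression, provided that linear functionals of the fits have variance $O(1/n)$. The estimator solves the targeting equations of double robust inference with independently trained fits serving as instruments for each other. It has a closed form and is not told which learner is consistent. We also show that the orthogonality condition of this literature needs to hold only on average over training samples, and we cover the collaborative case in which both learners are inconsistent. The rate condition is sharp. For bias $n^{-b}$ with $1/4<b<1/2$, root-$n$ estimation from a bounded number of fits is possible if $b+s\gamma>1/2$ and impossible if $b+s\gamma<1/2$.

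## 1 Introduction

Let $O_1,\dots,O_n$ be an i.i.d. sample from $P_0$, where $O=(W,A,Y)$ has covariates $W$ in an arbitrary measurable space, a binary treatment $A$, and an outcome $Y\in[0,1]$. Write $Q_0(W)=E_0(Y\mid A=1,W)$ and $g_0(W)=P_0(A=1\mid W)$, and assume $g_0\ge\eta>0$. With the notation $Pf=\int f\,dP$, the target is $\psi_0=P_0Q_0$. For functions $Q,\omega$ of $W$, put
$$D(Q,\omega)(O)=Q(W)+A\,\omega(W)\{Y-Q(W)\}.$$
The efficient influence curve is $D(Q_0,1/g_0)-\psi_0$, and
$$P_0D(Q,\omega)-\psi_0=-P_0\{g_0(\omega-1/g_0)(Q-Q_0)\}.\tag{1}$$
If one nuisance estimator is inconsistent, (1) is of first order in the error of the other. The usual double robust estimators then remain consistent, but their confidence intervals can fail.

Van der Laan (2012, Theorem 3) repaired this by targeting both fits along certain low dimensional regressions on the fitted values, called reduced regressions. His estimator is asymptotically linear when either fit is consistent, provided that several second order terms are $o_P(n^{-1/2})$. These conditions are verified through $o_P(n^{-1/4})$ rates together with an orthogonality property of the errors.

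The rate $n^{-1/4}$ has remained in the subsequent work (Benkeser et al., 2017; Dukes et al., 2024). L. van der Laan et al. (2024) obtain double robust inference by isotonic calibration, with one fit converging faster than $n^{-1/4}$. Bonvini et al. (2024) prove a minimax lower bound equal to the smaller of the two squared errors, even when the reduced regressions are arbitrarily smooth. Gu et al. (2026) and Gu (2026) avoid orthogonality conditions by optimizing over the learner's hypothesis class, and their sharp bounds contain the squared stochastic error of that class.

In this article we go below $n^{-1/4}$. The lower bound of Bonvini et al. concerns one given pair of fits, whereas a learner can be run on several disjoint subsamples. Independent fits are known to help when both learners are accurate, since they replace the product of errors in (1) by a product of biases (Newey and Robins, 2018; McClean et al., 2024). With one inconsistent learner, however, that bound requires the other to have bias $o(n^{-1/2})$. We require only $o(n^{-1/4})$.

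To achieve this we take the reduced regressions with respect to the *mean* of the fitted values over training samples. This regressor is never observed, so targeting becomes a nonparametric errors-in-variables problem. The measurement errors have an unknown law, depend on the covariates, and are correlated across subjects, and the regressor need not have a density.

Several of our tools are borrowed. Repeated measurements are classical instruments (Hausman et al., 1991), and Burtch et al. (2023) use members of an ensemble in this role. The Taylor correction (2) is that of Koltchinskii and Li (2023), who estimate known smooth functionals under variance conditions similar to ours. Adjusting for both fitted values jointly follows van der Laan (2012) and Bonvini et al. (2024). The duality between ridge regression and balancing weights is discussed by Bruns-Smith et al. (2023).

Section 2 constructs the estimator, and Section 3 establishes its double robust asymptotic linearity. Section 4 weakens the orthogonality condition and treats collaborative double robustness. Section 5 gives lower bounds, and Section 6 is a discussion. Proofs of the theorems are in the Appendix.

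## 2 Targeting the nuisance estimators when using independent fits as instruments

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|f\|^2=P_0|f|^2$. The operator $P_0$ integrates over a new observation with the fits held fixed, while $E$ integrates over the sample and any random seeds. Both $P_0$ and the learners may change with $n$, but the constants in our conditions do not.

Divide the sample into a fixed number $V$ of equal blocks, with empirical distributions $P_{n,v}$. Running the two learners on block $v$, with independent seeds, gives a jointly measurable random function
$$\hat S_v=(\hat g_v,\hat Q_v)\quad\text{with values in}\quad\mathcal X=[\eta,1]\times[0,1].$$
These functions are i.i.d. We write $\hat S$ for a generic one.

**Definitions:** The mean fit and the fluctuation are
$$S(w)=(\tilde g(w),\tilde Q(w))=E\hat S(w),\qquad \xi=\hat S-S.$$
The reduced regressions are
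$$Q^r=E_0(Y\mid A=1,S(W)),\qquad g^r=E_0(A\mid S(W)).$$
Put $D_n=D(Q^r,1/g^r)$. The confounding that remains after adjustment for $S$ is
$$B_n=P_0Q^r-\psi_0=P_0\{\operatorname{Cov}_0(g_0,Q_0\mid S)/g^r\}.$$

**Variance condition (V):** For some $\gamma>0$ and $C_0<\infty$, and every square integrable function $f$ of $W$,
$$\sup_wE|\xi(w)|^2\le C_0n^{-2\gamma},\qquad E|P_0(f\xi)|^2\le C_0\|f\|^2/n.$$
Thus the covariance operator of a fit has operator norm $O(1/n)$, although its trace may be of order $n^{-2\gamma}$. The condition does not require either learner to be near the truth.

**Smoothness:** Fix $s>2$. We call a function $f$ of $W$ *smooth in $S$* if there is a real $2\pi$-periodic function $h$ on $\mathbb R^2$ with
$$\|f-h(S)\|\le C_0n^{-1/4},\qquad \|h\|_{C^s}+\|h\|_{H^s}\le C_0.$$
Here $C^s$ is the Hölder norm, and $\|h\|_{H^s}^2=\sum_{k\in\mathbb Z^2}(1+|k|^2)^s|h_k|^2$ in terms of Fourier coefficients. For integer $s$ this amounts to $s$ bounded derivatives. Periodicity is only a device for extending functions from $\mathcal X$.

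**Tuning parameters:** Choose $\nu$ with $0<\nu<\gamma$ and $\nu\le1/(4s)$, and an integer $m\ge1/\{2(\gamma-\nu)\}$. Set
$$N=n^\nu,\qquad\lambda=N^{-2s},\qquad V=6m+7.$$

**Corrected evaluation:** Take an ordered list of $3m+3$ fits. Call the first $m$ of them $\hat S_{(1)},\dots,\hat S_{(m)}$, and let $M(w)$ be the coordinatewise median of the other $2m+3$. For a smooth, possibly vector valued $h$ on $\mathcal X$, define the function of $W$
$$Th=\sum_{j=0}^m\frac1{j!}\,h^{(j)}(M)\big[\hat S_{(1)}-M,\dots,\hat S_{(j)}-M\big].\tag{2}$$
It is a nearly unbiased estimate of $h(S)$. For a given block $v$, let $T$ use blocks $v+1,\dots,v+3m+3$ modulo $V$. Let $T'$ use the next $3m+3$ blocks in the same way. Then $T$, $T'$ and $P_{n,v}$ are independent.

**Submodels:** Let the vector $\phi(x)$ have entries $1$ and
$$\sqrt2(1+|k|^2)^{-s/2}\cos(k^\top x),\qquad\sqrt2(1+|k|^2)^{-s/2}\sin(k^\top x),$$
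for one $k$ from each pair $\pm k\in\mathbb Z^2$ with $0<|k|\le N$. Define
$$q_\beta(x)=x_2+\beta^\top\phi(x),\qquad\omega_\alpha(x)=1/x_1+\alpha^\top\phi(x).$$

**Updating step:** Let $\hat\beta$ and $\hat\alpha$ solve the linear equations
$$P_{n,v}\{A\,(T'\phi)\,(Y-Tq_\beta)\}=\lambda\beta,\qquad P_{n,v}\{(T\phi)\,(1-A\,T'\omega_\alpha)\}=\lambda\alpha.\tag{3}$$
Their matrices are $\hat H=P_{n,v}\{A(T'\phi)(T\phi)^\top\}+\lambda I$ and its transpose. If $\hat H$ is singular, set both solutions to zero. In each equation the residual and the covariate multiplying it come from independent fits.

**Final estimator:** With $\hat D_v=D(Tq_{\hat\beta},T'\omega_{\hat\alpha})$, let $\psi_{n,v}=P_{n,v}\hat D_v-\lambda\hat\alpha^\top\hat\beta$, and
$$\psi_n=\frac1V\sum_v\psi_{n,v},\qquad\sigma_n^2=\frac1V\sum_v\{P_{n,v}\hat D_v^2-(P_{n,v}\hat D_v)^2\}.$$

## 3 Double robust statistical inference when using slowly converging learners

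The following is our main result.

**Theorem 1.** *Assume (V) and at least one of the following two cases.*

**Case Q:** *$\|\tilde Q-Q_0\|=o(n^{-1/2+s\nu})$, and $1/g^r$ is smooth in $S$. In this case define*
$$\Gamma(\hat S)=P_0\{(1-g_0/g^r)(\hat Q-Q_0)\}.$$

**Case g:** *$\|\tilde g-g_0\|=o(n^{-1/2+s\nu})$, and $Q^r$ is smooth in $S$. In this case define*
$$\Gamma(\hat S)=-P_0\{(Q_0-Q^r)(\hat g-g_0)/g_0\}.$$

*Then $\sigma_n^2-\operatorname{Var}_0D_n=o_P(1)$ and*
$$\psi_n-\psi_0=(P_n-P_0)D_n+\frac1V\sum_{v=1}^V\Gamma(\hat S_v)+o_P(n^{-1/2}).\tag{4}$$

**Orthogonality condition:** *Suppose also that $\Gamma(\hat S)=o_P(n^{-1/2})$. Then $\psi_n$ is asymptotically linear with influence curve $D_n-P_0D_n$. If $P_0A(Y-Q_0)^2$ is bounded away from zero, the interval $\psi_n\pm1.96\,\sigma_n/\sqrt n$ has asymptotic coverage $0.95$.*

If $\gamma>1/(4s)$, we may take $\nu=1/(4s)$. The accuracy requirement is then that **one of the two learners has bias $o(n^{-1/4})$**. For example, three derivatives allow a fluctuation of order $n^{-\gamma}$ for any $\gamma>1/12$, and infinitely many allow any $\gamma>0$. More generally, if the bias is $O(n^{-b})$ with $b>1/4$, an admissible $\nu$ exists whenever
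$$b+s\gamma>1/2.\tag{5}$$
The other learner may have any bias, and its mean fit need not converge. No Donsker condition is imposed. The estimation of the reduced regressions is analyzed in the proof, so no rate is assumed for it.

In Case Q we may replace $D_n$ by $D(Q_0,1/g^r)$. This is the form of the influence curve in van der Laan (2012, Theorem 3), with his term $D_Y$ subtracted as in Benkeser et al. (2017). In Case g we may replace it by $D(Q^r,1/g_0)$. If $\|Q^r-Q_0\|+\|g^r-g_0\|\to0$, the influence curve is the efficient one.

The orthogonality condition is inherited from that theorem. By iterated expectation, its conditions involving $\bar g^r_{0,n}$ and $\bar Q^r_{0,n}$ require expressions of the form $\Gamma$ to be negligible at the targeted fits. L. van der Laan et al. (2024) call such conditions partial orthogonality. If only error rates are assumed, the product of the errors cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

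The single fit setting is a special case. Conditionally on an independent training sample, any pair of fits is a deterministic learner. Then $\xi=0$, condition (V) holds for every $\gamma$, and the bias is the ordinary $L^2$ error.

### 3.1 An example with primitive conditions

**Proposition 1.** *Let $0<\gamma\le1/2$. Partition the covariate space into $J\asymp n^{1-2\gamma}$ cells, each of probability at least $c/J$. On each cell let $\hat Q$ be the mean outcome of the treated training subjects, or $1/2$ if there are none. The fluctuation of $\hat Q$ satisfies (V) and the moment condition of Theorem 2 below. On each cell, $\tilde Q$ differs from $E_0(Y\mid A=1,\text{cell})$ by at most $\exp(-c'n^{2\gamma})$.*

Let $W=(W_1,W_2)$ with $W_1$ uniform on $[0,1]$. Suppose that $Q_0$ is a Hölder function of $W_1$ with exponent $a\in(1/4,1/2)$. Suppose also that $1/P_0(A=1\mid W_1)=h(Q_0)$ for an unknown $h\in C^\infty[0,1]$. The dependence of $g_0$ on $W_2$ is otherwise unrestricted.

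Use a constant for $\hat g$, and use equal intervals of $W_1$ as cells for $\hat Q$. The bias is $\delta=O(n^{-a(1-2\gamma)})$, which is $o(n^{-1/4})$ for small $\gamma$. Since $1/g^r=E_0\{h(Q_0)\mid A=1,S\}$, this function is within $O(\delta)$ in norm of both $h(\tilde Q)$ and $h(Q_0)$. It is therefore smooth in $S$ for every $s$, and
$$\Gamma(\hat S)=P_0\big[g_0\{h(Q_0)-1/g^r\}(\hat Q-Q_0)\big]=O_P(\delta^2+\delta n^{-1/2}).$$
Theorem 1 gives asymptotic linearity.

Here $\hat g$ is inconsistent, and no estimator of $Q_0$ attains the rate $n^{-1/4}$ uniformly over the Hölder ball (Stone, 1982). An analyst who knew this structure could use higher order influence functions (Robins et al., 2008). Our procedure sees the covariates only through the learners' predictions.

## 4 Collaborative double robust inference when orthogonality holds only on average

The orthogonality condition asks a linear functional of a fit to converge faster than $n^{-1/2}$, and it can fail for very simple learners. Take $W$ binary, $g_0$ nonconstant, $Y$ Bernoulli with $Q_0=1/2$, $\hat g$ constant, and $\hat Q$ the two treated stratum means. Then $S$ is constant and $B_n=0$, but $\sqrt n\,\Gamma(\hat S)$ has a nondegenerate normal limit.

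The next theorem absorbs this fluctuation into the standard error. It uses the familiar device of estimating variance from independent groups (see Ibragimov and Müller, 2010). It also replaces the bias by the error relative to the reduced regression, so neither learner has to be consistent.

**Theorem 2.** *Let the sample consist of $L$ groups of $n$ observations, where $L\to\infty$ and $L=O(\log n)$. Compute the estimator of Section 2 in each group, obtaining $\psi_n^{(1)},\dots,\psi_n^{(L)}$, and put*
$$\bar\psi=\frac1L\sum_l\psi_n^{(l)},\qquad\hat\tau^2=\frac nL\sum_l(\psi_n^{(l)}-\bar\psi)^2.$$
*Assume (V), that $Q^r$ and $1/g^r$ are smooth in $S$, and that $\nu<1/(4s)$.*

**Calibration condition:** *$\min\{\|Q^r-\tilde Q\|,\|g^r-\tilde g\|\}\le C_0n^{-b}$, where $b+s\nu>1/2$.*

**Moment condition:** *$E|P_0(f\xi)|^4\le C_0n^{-2}$ whenever $|f|\le1$.*

*Then there is a bounded deterministic sequence $\tau_n\ge0$ such that $\hat\tau-\tau_n=o_P(1)$ and, along any subsequence on which $\tau_n\to\tau$,*
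$$\sqrt{Ln}\,(\bar\psi-\psi_0-B_n)\Rightarrow N(0,\tau^2).$$
*If $\liminf\tau_n>0$, the interval $\bar\psi\pm1.96\,\hat\tau/\sqrt{Ln}$ has asymptotic coverage $0.95$ if and only if $\sqrt{Ln}\,B_n\to0$.*

An admissible $\nu$ again exists when $b>1/4$ and (5) holds. There are two main ways to meet the conditions on calibration and on $B_n$.

First, suppose that one learner has bias $O(n^{-b})$. The calibration condition and the smoothness of that learner's reduced regression then hold automatically. The proof of Theorem 1 gives $B_n=E\Gamma(\hat S)+O(n^{-2b})$, so only the *mean* of $\Gamma$ must be negligible.

A sufficient condition for this, of the kind used by Bonvini et al. (2024), is that $E_0(g_0\mid S,Q_0)$ be uniformly Lipschitz in $Q_0$ when $\hat Q$ is the accurate learner. Indeed, then
$$|B_n|\le C\,P_0\operatorname{Var}_0(Q_0\mid S)\le C\|\tilde Q-Q_0\|^2.$$
The same argument applies with the two nuisance parameters exchanged.

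Second, suppose that $\tilde g=E_0(A\mid W^r)$ for a reduction $W^r$ of $W$ that determines $Q_0$ and $\tilde Q$. This is the collaborative assumption of van der Laan (2012, Theorem 4), imposed on the mean fit. It gives $g^r=\tilde g$ and $B_n=0$, even if both learners are inconsistent.

## 5 Limits of statistical inference when using a bounded number of fits

A *procedure with $p$ fits* sees the sample and the functions returned by $p$ runs of the learners, with independent seeds and on training sets of its choice. It has no other access to the learners.

Fix $\eta\le1/3$. Let $\mathcal C_n$ be the class of distributions and learners that satisfy (V), the moment condition, and
$$\hat g\equiv1,\qquad\|\tilde Q-Q_0\|\le C_0n^{-b},\qquad1/g_0=h(S),\qquad\|h\|_{C^s}+\|h\|_{H^s}\le C_0.$$
In this class $g^r=g_0$, so the orthogonality condition holds exactly.

**Theorem 3.** *Fix $b,\gamma>0$, $s>2$ and $p\ge1$, and let $C_0$ exceed a constant depending only on $s$. There is $c>0$ such that, for all large $n$, every procedure $\hat\psi$ with $p$ fits satisfies*
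$$\sup_{\mathcal C_n}\Pr(|\hat\psi-\psi_0|\ge c\,a_n)\ge1/3,\qquad a_n=n^{-b-\gamma\min(s,\,p+1)}.$$
*For $p=1$ the same holds with $a_n=n^{-\max(b,2\gamma)}$.*

Let $1/4<b<1/2$. Theorem 1 allows arbitrary sequences of distributions and learners, so its expansion is uniform over $\mathcal C_n$. The two theorems have three consequences.

1. **Condition (5) is sharp, apart from equality.** If $b+s\gamma>1/2$, then $\psi_n$ is asymptotically linear with the efficient influence curve. If $b+s\gamma<1/2$, no procedure with a bounded number of fits is uniformly root-$n$ consistent.
2. **Repeated fitting is necessary.** With one fit, root-$n$ estimation requires $\gamma\ge1/4$, even under our variance and smoothness conditions.
3. **The number of fits has the right order.** Root-$n$ estimation requires $p\ge(1/2-b)/\gamma-1$. When $s\gamma\ge1/2$, our construction works with $6\lceil1/\gamma\rceil+7$ fits.

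## 6 Discussion

The $n^{-1/4}$ rule combines a requirement on the bias of the consistent learner with a requirement on its variance. The latter comes from regressing on noisy fitted values, and instrumented targeting largely removes it. This suggests tuning the learners for small bias, even at a substantial cost in prediction error.

The gain uses assumptions that some single fit results do not need. Condition (V) is imposed on both learners. A learner whose stability is in doubt can be trained once on separate data and then held fixed, but its error then counts entirely as bias. We also require $s>2$, and we have not determined whether (5) suffices for smaller $s$.

The tuning uses lower bounds on $s$ and $\gamma$, and $\psi_n$ is not a substitution estimator. We have not optimized the number of blocks or studied finite sample performance.

## Appendix

Positive constants $C,c$ depend only on the fixed constants in the conditions and the tuning. Put $\epsilon=n^{-\gamma}$ and $\theta=N\epsilon$. The tuning gives
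$$\epsilon\le\theta\le1,\qquad\theta^{2m}\le n^{-1},\qquad n^{-1/2}\le\lambda\le N^{-4}.\tag{6}$$

Let $\langle f,h\rangle=P_0(g_0fh)$, with norm $\|\cdot\|_A$. This norm is equivalent to $\|\cdot\|$ by positivity. In this inner product, $Q^r$ and $1/g^r$ are the projections of $Q_0$ and $1/g_0$ onto the functions of $S$. For the latter, note that $\langle1/g^r,h(S)\rangle=P_0h(S)=\langle1/g_0,h(S)\rangle$. Hence
$$B_n=-\langle1/g_0-1/g^r,\;Q_0-Q^r\rangle.\tag{7}$$
In (7), either one of $1/g^r$ and $Q^r$ may be replaced by any other square integrable function of $S$.

### Two lemmas

Call a vector valued function $h$ on $\mathcal X$ *regular* if $|h|\le C$ and its partial derivatives of order $j$ have norm at most $CN^{j-1}$ for $1\le j\le m+1$. The vector $\phi$ is regular. Indeed, it is bounded, and since $s>2$ the squared norm of a partial derivative of order $j\ge1$ is at most
$$CN^{2j-2}\sum_{k\in\mathbb Z^2}(1+|k|^2)^{1-s}\le CN^{2j-2}.$$

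**Lemma 1.** *Assume (V). Let $h$ be regular and $e=Th-h(S)$. Let $F$ be a random vector valued function of $W$, independent of the fits used by $T$. Then, with constants free of the dimensions of $h$ and $F$:*

*(a) $\sup_wE|e(w)|^2\le C\epsilon^2$;*

*(b) $E|P_0(Fe^\top)|^2\le Cn^{-1}E\|F\|^2$;*

*(c) $E\big|P_0[F\{e-h'(S)\xi_{(1)}\}^\top]\big|^2\le C\theta^2n^{-1}E\|F\|^2$.*

**Proof.** Let $\Delta=S-M$. If a coordinate of $\Delta(w)$ exceeds $t$ in absolute value, at least $m+2$ of the $2m+3$ fits deviate from $S(w)$ by more than $t$. By independence and Chebyshev's inequality, this has probability at most $C(\epsilon/t)^{2m+4}$. Integrating the tail gives
$$\sup_wE|\Delta(w)|^{2m+2}\le C\epsilon^{2m+2}.\tag{8}$$

By Taylor's theorem,
$$\sum_{j=0}^m\frac1{j!}h^{(j)}(M)[\Delta,\dots,\Delta]=h(S)+\rho,\qquad|\rho|\le CN^m|\Delta|^{m+1}.$$
Thus $\sup_wE|\rho(w)|^2\le C\epsilon^2\theta^{2m}\le C\epsilon^2/n$.

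Next, $\hat S_{(i)}-M=\Delta+\xi_{(i)}$, and multilinearity gives
$$\begin{aligned}&h^{(j)}(M)[\Delta+\xi_{(1)},\dots,\Delta+\xi_{(j)}]-h^{(j)}(M)[\Delta,\dots,\Delta]\\&\qquad=\sum_{i=1}^jh^{(j)}(M)[\Delta,\dots,\Delta,\xi_{(i)},\Delta+\xi_{(i+1)},\dots,\Delta+\xi_{(j)}].\end{aligned}$$
Collecting terms by $i$, we obtain
$$e=h'(S)\xi_{(1)}+\sum_{i=1}^mK_i\xi_{(i)}+\rho,\tag{9}$$
where the matrix valued function $K_i$ depends only on $M$ and on the $\xi_{(l)}$ with $l>i$.

The contribution of order $j\ge2$ to $K_i(w)$ has second moment at most $C(N\epsilon)^{2j-2}$, by independence, (V) and (8). The only other contribution is $h'(M)-h'(S)$ in $K_1$, which is bounded by $CN|\Delta|$. Hence $\sup_wE|K_i(w)|^2\le C\theta^2$. Since $K_i$ is independent of $\xi_{(i)}$, part (a) follows from (9).

Condition on $(F,K_i)$ and apply the second part of (V) to each entry of $P_0\{F(K_i\xi_{(i)})^\top\}$. Summing over entries, and using the independence of $F$ and $K_i$, gives
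$$E|P_0\{F(K_i\xi_{(i)})^\top\}|^2\le Cn^{-1}EP_0(|F|^2|K_i|^2)\le C\theta^2n^{-1}E\|F\|^2.$$
Also $E|P_0(F\rho^\top)|^2\le E\|F\|^2E\|\rho\|^2$. This proves (c). The same argument with the bounded matrix $h'(S)$ in place of $K_i$ completes (b). □

Let $\bar\beta$ and $\bar\alpha$ attain the minima
$$\kappa_Q^2=\min_\beta\{\|Q^r-q_\beta(S)\|_A^2+\lambda|\beta|^2\},\qquad\kappa_g^2=\min_\alpha\{\|1/g^r-\omega_\alpha(S)\|_A^2+\lambda|\alpha|^2\}.$$
Write $\bar q=q_{\bar\beta}$ and $\bar\omega=\omega_{\bar\alpha}$, and define the deterministic function
$$f_n=\{1-g_0\bar\omega(S)\}\nabla\bar q(S)+g_0\{Q_0-\bar q(S)\}\nabla\bar\omega(S).$$
Put $d_n=\min\{\|Q_0-Q^r\|,\|g_0-g^r\|\}$.

**Lemma 2.** *Assume (V) and that $Q^r$ and $1/g^r$ are smooth in $S$. Assume also that $\nu<1/(4s)$ or $d_n\le C/N$. Then $\kappa_Q,\kappa_g\le C\sqrt\lambda$, the functions $\bar q,\bar\omega$ are regular, and*
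$$\psi_n-\psi_0=(P_n-P_0)D_n+\frac1V\sum_vP_0(f_n^\top\xi_v)+B_n+R_n.\tag{10}$$
*There is an event $\mathcal E$ with*
$$\Pr(\mathcal E^c)\le CN^{-2},\qquad E(|R_n|1_{\mathcal E})\le\kappa_Q\kappa_g+Cn^{-1/2-c}.$$
*Moreover, $\sigma_n^2-\operatorname{Var}_0D_n=o_P(1)$.*

**Proof.**

**Approximation.** Let $\chi:\mathbb R^2\to[0,1]$ be smooth, even, supported in the unit disc and equal to one near zero. For periodic $h$, let $h_N$ have Fourier coefficients $\chi(k/N)h_k$. Then $h_N=\beta^\top\phi$ with $|\beta|\le\|h\|_{H^s}$.

Also, $h_N$ is the convolution of $h$, at scale $1/N$, with a Schwartz kernel whose integral is one and whose other moments vanish. Taylor's theorem therefore gives $\sup|h-h_N|\le CN^{-s}\|h\|_{C^s}$.

The functions $x_2$ and $1/x_1$ have smooth periodic extensions from $\mathcal X$. Subtract them from the functions supplied by the smoothness assumption, and apply this approximation. We get
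$$\kappa_Q^2+\kappa_g^2\le C(n^{-1/2}+N^{-2s}+\lambda)\le C\lambda.$$
In particular $|\bar\alpha|,|\bar\beta|\le C$, so $\bar q$ and $\bar\omega$ are regular.

**An exact identity.** Fix $v$ and let
$$G(\alpha,\beta)=P_{n,v}D(Tq_\beta,T'\omega_\alpha)-\lambda\alpha^\top\beta.$$
Let $\zeta_Q$ and $\zeta_g$ be its gradients in $\alpha$ and $\beta$, respectively, at $(\bar\alpha,\bar\beta)$. Then
$$G(\bar\alpha+x,\bar\beta+y)=G(\bar\alpha,\bar\beta)+x^\top\zeta_Q+\zeta_g^\top y-x^\top\hat Hy.$$
Equations (3) say that $(\hat\alpha,\hat\beta)$ is stationary for $G$. When $\hat H$ is invertible, it follows that
$$\hat\beta-\bar\beta=\hat H^{-1}\zeta_Q,\qquad\hat\alpha-\bar\alpha=\hat H^{-\top}\zeta_g,\qquad\psi_{n,v}=G(\bar\alpha,\bar\beta)+\zeta_g^\top\hat H^{-1}\zeta_Q.\tag{11}$$

**Analysis of the matrix.** Put $H=P_0\{g_0\phi(S)\phi(S)^\top\}+\lambda I$ and
$$u=H^{-1/2}\phi(S),\qquad U=H^{-1/2}T\phi,\qquad U'=H^{-1/2}T'\phi,\qquad\ell=|u|^2+\epsilon^2/\lambda.$$
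By Lemma 1(a), $E|U(w)|^2$ and $E|U'(w)|^2$ are at most $C\ell(w)$. We have $\ell\le C/\lambda$, and $P_0(g_0|u|^2)\le\dim\phi\le CN^2$. Thus (6) gives
$$P_0\ell\le\frac C{\lambda N^2},\qquad P_0\ell^2\le\frac C{\lambda^2N^2}.\tag{12}$$

Now
$$H^{-1/2}\hat HH^{-1/2}-I=(P_{n,v}-P_0)(AU'U^\top)+P_0\{g_0U'(U-u)^\top\}+P_0\{g_0(U'-u)u^\top\}.$$
By independence of $T$, $T'$ and $P_{n,v}$, the first term has mean square at most $Cn^{-1}P_0\ell^2$. By Lemma 1(b), the other two have mean square at most $C(n\lambda)^{-1}P_0\ell$. Since $n\lambda^2\ge1$, all three bounds are at most $CN^{-2}$.

Let $\mathcal E$ be the event that the left side has norm at most $1/2$ for every $v$. Then $\Pr(\mathcal E^c)\le CN^{-2}$. On $\mathcal E$, the matrix $\hat H$ is invertible and $H^{1/2}\hat H^{-1}H^{1/2}$ has operator norm at most 2.

**Analysis of the gradients.** The normal equations for $\bar\beta$ and $\bar\alpha$, together with the projection property, read
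$$\lambda\bar\beta=P_0[g_0\phi(S)\{Q_0-\bar q(S)\}],\qquad\lambda\bar\alpha=P_0[\phi(S)\{1-g_0\bar\omega(S)\}].$$
Write $e=T\bar q-\bar q(S)$ and $e'=T'\bar\omega-\bar\omega(S)$. Then
$$\begin{aligned}
H^{-1/2}\zeta_Q&=(P_{n,v}-P_0)\{AU'(Y-T\bar q)\}-P_0(g_0U'e)+P_0[g_0(U'-u)\{Q_0-\bar q(S)\}],\\
H^{-1/2}\zeta_g&=(P_{n,v}-P_0)\{U(1-AT'\bar\omega)\}-P_0(g_0Ue')+P_0[(U-u)\{1-g_0\bar\omega(S)\}].
\end{aligned}$$
In each line the first two terms have mean square at most $Cn^{-1}P_0\ell$. This follows from independence and Lemma 1(a) for the first, and from Lemma 1(b) for the second. For the third terms we use Lemma 1(b) and
$$\|Q_0-\bar q(S)\|\le\|Q_0-Q^r\|+C\sqrt\lambda,\qquad\|1-g_0\bar\omega(S)\|\le C\|g_0-g^r\|+C\sqrt\lambda.$$
We obtain
$$E|H^{-1/2}\zeta_Q|^2\le C\,\frac{N^{-2}+\|Q_0-Q^r\|^2}{n\lambda},\qquad E|H^{-1/2}\zeta_g|^2\le C\,\frac{N^{-2}+\|g_0-g^r\|^2}{n\lambda}.\tag{13}$$
By the Cauchy–Schwarz inequality,
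$$E\big(|\zeta_g^\top\hat H^{-1}\zeta_Q|1_{\mathcal E}\big)\le Cn^{-1+2s\nu}(N^{-1}+d_n)\le Cn^{-1/2-c}.$$
The last inequality holds under either of the two alternatives in the lemma.

**Analysis of the main term.** By (1), (7) and the projection property,
$$P_0D(\bar q(S),\bar\omega(S))-\lambda\bar\alpha^\top\bar\beta=\psi_0+B_n-\langle1/g^r-\bar\omega(S),Q^r-\bar q(S)\rangle-\lambda\bar\alpha^\top\bar\beta.$$
The last two terms together are at most $\kappa_Q\kappa_g$ in absolute value, by Cauchy–Schwarz. The difference between $G(\bar\alpha,\bar\beta)$ and the left side equals
$$(P_{n,v}-P_0)D(T\bar q,T'\bar\omega)+P_0[\{1-g_0\bar\omega(S)\}e]+P_0[g_0\{Q_0-\bar q(S)\}e']-P_0(g_0ee').\tag{14}$$

Lemma 1(a), independence and the bounds on $\kappa_Q,\kappa_g$ give
$$E\|D(T\bar q,T'\bar\omega)-D_n\|^2\le C(\epsilon^2+\lambda).\tag{15}$$
We may therefore replace the first term of (14) by $(P_{n,v}-P_0)D_n$, with mean squared error at most $C(\epsilon^2+\lambda)/n$. The last term has mean square at most $C\epsilon^2/n$, by Lemma 1(a) and (b).

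By Lemma 1(c), in the two middle terms we may replace $e$ by $\nabla\bar q(S)^\top\xi_{v+1}$ and $e'$ by $\nabla\bar\omega(S)^\top\xi_{v+3m+4}$. The mean squared error is at most $C\theta^2/n$. As $v$ varies, each block occupies each of these two positions once. Averaging (11) over $v$ proves (10) and the bound on $R_n$.

**Variance estimator.** Put $y=H^{1/2}(\hat\beta-\bar\beta)$ and $z=H^{1/2}(\hat\alpha-\bar\alpha)$. By (11) and (13), both are $O_P((n\lambda)^{-1/2})$. We have
$$\hat D_v-D(T\bar q,T'\bar\omega)=(1-AT'\bar\omega)\,y^\top U+A(Y-T\bar q)\,z^\top U'-A(y^\top U)(z^\top U').$$
Bound each inner product by the product of norms. Then apply Markov's inequality to the resulting empirical means, which no longer involve $y$ or $z$. By independence, (12) and (6), the $P_{n,v}$-mean square of the display is
$$O_P\Big(\frac{P_0\ell}{n\lambda}+\frac{P_0\ell^2}{(n\lambda)^2}\Big)=O_P(N^{-2}).$$
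With (15), this gives $P_{n,v}(\hat D_v-D_n)^2=o_P(1)$. Since $D_n$ is deterministic and uniformly bounded, the last claim follows. □

### Proof of Theorem 1

Let $\delta$ be the norm of the bias in the case that holds. By assumption $\delta=o((n\lambda)^{-1/2})$, so (6) gives
$$\delta\sqrt\lambda=o(n^{-1/2}),\qquad\delta=o(n^{-1/4}),\qquad\delta/\sqrt\lambda\to0.$$

**Case Q.** Since $\tilde Q$ is a function of $S$, the projection property gives $\|Q^r-\tilde Q\|+\|Q_0-Q^r\|\le C\delta$. Hence $Q^r$ is smooth in $S$, after enlarging $C_0$, and $d_n\le C/N$. Lemma 2 applies.

Taking $\beta=0$ in the definition of $\kappa_Q$ shows that $\kappa_Q\le C\delta$. Thus $\kappa_Q\kappa_g=o(n^{-1/2})$ and $R_n=o_P(n^{-1/2})$. Also $|\bar\beta|\le C\delta/\sqrt\lambda\to0$, so $\nabla\bar q\to(0,1)^\top$ uniformly. Since $\|Q_0-\bar q(S)\|$ and $\|\bar\omega(S)-1/g^r\|$ tend to zero,
$$\big\|f_n-(0,\,1-g_0/g^r)^\top\big\|\to0.$$
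By (V), we may make this replacement in (10) at a cost of $o_P(n^{-1/2})$. Replacing $Q^r$ by $\tilde Q$ in (7) gives
$$B_n=P_0\{(1-g_0/g^r)(\tilde Q-Q_0)\}=E\Gamma(\hat S).$$
Adding the mean and the fluctuation yields (4).

**Case g.** Now $\|1/g^r-1/\tilde g\|+\|g_0-g^r\|\le C\delta$. As before, Lemma 2 applies, $\kappa_g\le C\delta$, $R_n=o_P(n^{-1/2})$ and $|\bar\alpha|\to0$. Therefore $\nabla\bar\omega(S)-(-\tilde g^{-2},0)^\top\to0$ uniformly. The norms of $1-g_0\bar\omega(S)$, $\bar q(S)-Q^r$ and $\tilde g-g_0$ tend to zero, so
$$\big\|f_n-(-(Q_0-Q^r)/g_0,\,0)^\top\big\|\to0.$$
Replacing $1/g^r$ by $1/\tilde g$ in (7) gives
$$B_n=-P_0\{(Q_0-Q^r)(\tilde g-g_0)/\tilde g\}=E\Gamma(\hat S)+O(\delta^2).$$
This yields (4).

In both cases Lemma 2 gives consistency of $\sigma_n^2$. Under the orthogonality condition the sum in (4) is negligible, because $V$ is fixed. Finally, $D_n$ is uniformly bounded and $\operatorname{Var}_0D_n\ge P_0A(Y-Q_0)^2$. The Lindeberg central limit theorem gives the coverage. □

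### Proof of Proposition 1

Let cell $I_j$ have probability $p_j$ and contain $n_j$ treated training subjects. Let $Q^\circ$ equal $E_0(Y\mid A=1,W\in I_j)$ on $I_j$. The count $n_j$ is binomial with mean at least $\eta np_j/V\ge cn^{2\gamma}$. By Chernoff's bound, all counts are at least half their means outside an event of probability $J\exp(-cn^{2\gamma})$.

Condition on every subject's cell and treatment. The treated outcomes are then independent, lie in $[0,1]$, and have means given by $Q^\circ$. So $\hat Q$ is conditionally unbiased for $Q^\circ$ on each cell with $n_j>0$, which proves the claim about $\tilde Q$.

On the event that all counts are at least half their means, Hoeffding's lemma shows that $\hat Q(w)-Q^\circ(w)$ is conditionally sub-Gaussian with variance parameter $Cn^{-2\gamma}$. Likewise, $P_0\{f(\hat Q-Q^\circ)\}$ has variance parameter at most
$$C\sum_j\frac{(P_0f1_{I_j})^2}{np_j}\le\frac{C\|f\|^2}n.$$
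Off that event these two variables are bounded by $1$ and $\|f\|$. The required second and fourth moment bounds follow. Centering at $\tilde Q$ instead of $Q^\circ$ increases them by at most a constant factor. □

### Proof of Theorem 2

Lemma 2 applies in each group, since $\nu<1/(4s)$. Taking $\beta=0$ or $\alpha=0$ shows that $\min(\kappa_Q,\kappa_g)\le Cn^{-b}$. Hence
$$\kappa_Q\kappa_g\le Cn^{-b-s\nu}\le Cn^{-1/2-c}.$$
By (10),
$$\sqrt n\,(\psi_n^{(l)}-\psi_0-B_n)=Z_l+r_l,$$
where $Z_l$ is $\sqrt n$ times the first two terms on the right of (10) in group $l$. The good events hold in all groups with probability at least $1-CLN^{-2}\to1$. On their intersection, $\sum_l|r_l|$ has expectation at most $CLn^{-c}\to0$. Thus $\sum_l|r_l|=o_P(1)$.

The $Z_l$ are i.i.d. with mean zero. Their fourth moments are uniformly bounded, by boundedness of $D_n$ and $f_n$, the moment condition and Minkowski's inequality. Put $\tau_n^2=EZ_1^2$. Lyapunov's theorem gives the stated limit when $\tau>0$, and Chebyshev's inequality gives it when $\tau=0$.

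The empirical variance of the $Z_l$ is $\tau_n^2+O_P(L^{-1/2})$. Its square root differs from $\hat\tau$ by at most $\max_l|r_l|$, so $\hat\tau-\tau_n=o_P(1)$.

For the last claim, pass to any subsequence on which $\tau_n\to\tau>0$ and $\sqrt{Ln}\,B_n\to t\in[-\infty,\infty]$. The coverage tends to $\Pr(|N(0,1)+t/\tau|\le1.96)$, which is nominal exactly when $t=0$. □

### Proof of Theorem 3

We assign independent random parameters to many small cells, in the manner of Robins and Ritov (1997), and then match moments.

**Reduction to one cell.** A *type* is a triple $(g,Q,\Lambda)$, where $\Lambda$ is a distribution on $[0,1]$ with mean $\mu$. Given a type, draw $F_1,\dots,F_p$ i.i.d. from $\Lambda$. Independently, draw $A\sim\text{Bernoulli}(g)$, and let $Y$ be $A$ times an independent $\text{Bernoulli}(Q)$ variable.

Suppose we have two distributions on types with the following properties.

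1. They induce the same law of $(F_1,\dots,F_p,A,Y)$.
2. Under each, almost surely, $\operatorname{Var}\Lambda\le n^{-2\gamma}$, $|Q-\mu|\le2n^{-b}$ and $1/g=h(\mu)\in[1,3]$. Here $h$ is a nonrandom function, possibly different for the two distributions, satisfying the norm bound of $\mathcal C_n$.
3. Their means of $Q$, say $m_0$ and $m_1$, differ by $4t>0$.

Let $W$ be uniform on $[0,1]$, cut this interval into $J\ge n$ equal cells, and give the cells i.i.d. types. On cell $j$, let $(g_0,Q_0)=(g_j,Q_j)$. Let the outcome learner ignore its training set and return an independent draw from $\Lambda_j$ on each cell $j$.

For fixed types, the nonzero coordinate of $P_0(f\xi)$ is a sum of independent bounded centered variables. It is sub-Gaussian with variance parameter at most $\|f\|^2/J$. Almost every realization therefore belongs to $\mathcal C_n$.

With probability at least $1-n^2/J$, the $n$ covariate values occupy distinct cells. Conditionally on such values, property 1 and independence across cells show that the sample and the $p$ entire fitted functions have the same law under both mixtures. The mixtures are thus within total variation distance $n^2/J$.

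Under mixture $i$, Chebyshev's inequality gives $\Pr_i(|\psi_0-m_i|\ge t)\le1/(Jt^2)$. The two events $\{|\hat\psi-m_i|<2t\}$ are disjoint. Hence
$$\sum_{i=0}^1\Pr\nolimits_i(|\hat\psi-\psi_0|\ge t)\ge1-\frac{n^2}J-\frac2{Jt^2}\ge\frac23$$
for large $J$. It remains to construct pairs with $t\ge ca_n$.

**Any number of fits.** Let $X\sim\text{Binomial}(p+1,1/2)$ and $k=\lceil\pi(p+1)n^\gamma\rceil$. Let $\Lambda$ put mass $X/(p+1)$ at $1/2+\pi(p+1)/k$ and the remaining mass at $1/2$. Then $\mu=1/2+\pi X/k$ and $\operatorname{Var}\Lambda\le n^{-2\gamma}$. For $h$ with values in $[1,3]$ on $[0,1]$, define the two distributions by
$$g=1/h(\mu),\qquad Q=\mu\pm\tfrac13n^{-b}(-1)^Xh(\mu).$$
These are valid types for large $n$.

Given $X$, the probability of any value of $(F_1,\dots,F_p)$ is a polynomial $\Pi(X)$ of degree at most $p$. The sign enters the law of $(A,Y)$ only through
$$gQ=g\mu\pm\tfrac13n^{-b}(-1)^X.$$
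Moreover $E\{(-1)^X\Pi(X)\}=0$, since it is a multiple of a finite difference of order $p+1$. This proves property 1. The means of $Q$ differ by $\tfrac23n^{-b}|E\{(-1)^Xh(\mu)\}|$.

For $h(x)=2+k^{-s}\cos\{k(x-1/2)\}$, the required norms are bounded in terms of $s$ alone, and the expectation equals $k^{-s}$. For a fixed smooth periodic $h$ equal to $e^x$ on $[0,1]$, its absolute value is
$$e^{1/2}\{(e^{\pi/k}-1)/2\}^{p+1}\ge k^{-(p+1)}.$$
The better of these two choices proves the first bound.

**One fit.** Let $k=\lceil n^{\max(b,2\gamma)}\rceil$. Let $Z$ be uniform on $[0,1]$ and, given $Z$, let $kF\sim\text{Binomial}(k,Z)$. The conditional mean and variance of $Z$ given $F$ are
$$z(F)=\frac{kF+1}{k+2},\qquad v(F)=\frac{z(F)\{1-z(F)\}}{k+3},$$
and $Ev(F)=1/\{6(k+2)\}$.

For the first distribution, draw $Z$ and take $g=(1+Z)/2$, $Q=Z$, and $\Lambda$ equal to the law of $F$ given $Z$. For the second, draw $F$ from its marginal law, let $\Lambda$ be the point mass at $F$, and take
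$$g=\frac{1+z(F)}2,\qquad Q=z(F)+\frac{v(F)}{1+z(F)}.$$
The law of $F$ is the same under both. So are $E(A\mid F)=(1+z)/2$ and $E(Y\mid F)=(z+z^2+v)/2$. This gives property 1.

In both cases $\operatorname{Var}\Lambda\le1/(4k)$ and $|Q-\mu|\le2/k$. The functions $2/(1+x)$ and $2/\{1+z(x)\}$ have periodic extensions from $[0,1]$ whose norms are bounded uniformly in $k$. This gives property 2. Finally, the means of $Q$ differ by
$$E\frac{v(F)}{1+z(F)}\ge\frac1{12(k+2)},$$
which proves the second bound. □
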